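# The Generalization Gap of Distributionally Robust Optimization: Sharp Bounds for Every Symmetric Weight Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the robust loss of distributionally robust optimization (DRO) generalizes. For every permutation-symmetric weight set, with negative weights allowed, we bound the uniform generalization gap using two quantities: the ordinary empirical Rademacher complexity of the loss class, and the largest mass that the weights can place on $k$ examples. The bound holds for all weight sets simultaneously. For each weight set, sample size and complexity, and each confidence level of at least $0.9$, we prove a lower bound that matches it up to a universal constant and applies to every estimator. The main tool is a variance-weighted inequality for empirical tail counts over an arbitrary bounded class. As consequences, we obtain a necessary and sufficient condition for DRO to generalize at the rate of empirical risk minimization, a localized bound, and a vanishing bound for Weighted SGD.

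## 1 INTRODUCTION

A supervised learner receives a sample $S=(z_1,\dots,z_m)$ drawn independently from an unknown distribution $P$, and selects a parameter $\theta\in\Theta$ with small loss $\ell(z,\theta)\in[0,1]$. Empirical risk minimization (ERM) gives every example the same weight. With probability $1-\delta$, its generalization gap is at most a constant times $\widehat{\mathscr R}_S(\Theta)+\sqrt{u/m}$. Here $\widehat{\mathscr R}_S(\Theta)$ is the empirical Rademacher complexity and $u=\log(e/\delta)$.

DRO lets an adversary choose the weights from a symmetric set $\mathcal P$. The **robust loss** and its expectation are

$$\widehat R_{S,\mathcal P}(\theta)=\max_{\boldsymbol p\in\mathcal P}\sum_{i=1}^m p_i\ell(z_i,\theta),\qquad R_{\mathcal P}(\theta)=\mathbb E_S\widehat R_{S,\mathcal P}(\theta).$$

The paper *Distributionally Robust Optimization Leads to Better Generalization: on SGD and Beyond*, cited below as [DRO], proves in its Theorem 3 that with probability $1-\delta$, for all $\theta$,

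$$R_{\mathcal P}(\theta)-\widehat R_{S,\mathcal P}(\theta)\le 2\,\mathbb E_{\boldsymbol\sigma}\sup_{\theta',\boldsymbol p}\sum_i\sigma_ip_i\ell(z_i,\theta')+3\|\mathcal P\|_\infty\sqrt{\tfrac m2\log\tfrac2\delta}.\tag{1}$$

Neither term need vanish as $m$ grows. In the first term the weights can follow the random signs. If $\mathcal P$ averages the worst quarter of the sample and the loss is identically one, this term tends to $2$. The second term is of constant order for a $\chi^2$ ball of fixed radius.

We find the correct order of the gap. Define

$$G_{\mathcal P}(k)=\max_{\boldsymbol p\in\mathcal P}\max_{|I|=k}\sum_{i\in I}|p_i|,\qquad \Gamma_{\mathcal P}(r,u)=\max_{1\le k\le m}G_{\mathcal P}(k)\min\Big\{1,\frac{r+\sqrt{ku}}{k}\Big\}.\tag{2}$$

Our contributions are the following.

- With probability $1-\delta$, the gap is at most $C\,\Gamma_{\mathcal P}(m\widehat{\mathscr R}_S(\Theta),u)$ in absolute value, for all $\theta$ and all $\mathcal P$ at once (Theorem 2).
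- This order is optimal for every individual $\mathcal P$, with no logarithmic loss (Theorem 3).
- DRO retains the ERM rate over all classes exactly when the $\lceil\sqrt m\rceil$ largest absolute weights have total mass $O(1/\sqrt m)$ (Corollary 1).
- A localized version, also optimal, gives faster rates for classes of finite dimension (Theorem 4 and Corollary 3).

## 2 RELATED WORK

Several works prove uniform convergence for rank-weighted losses. Maurer & Pontil (2019) treat L-statistics with a Lipschitz weight function. Khim et al. (2020) and Leqi et al. (2022) control the distribution function of the loss in the supremum norm. This involves the complexity of the level sets, which the Rademacher complexity of the losses does not bound. Lee et al. (2020) use the ordinary Rademacher complexity $\mathscr R$ for optimized certainty equivalents. For the conditional value-at-risk (CVaR) at level $\alpha$, they obtain the order $(\mathscr R+\sqrt{u/m})/\alpha$. Formula (2) gives $\mathscr R/\alpha+\sqrt{u/(\alpha m)}$.

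For Cressie–Read balls of order $a$, put $\tau=1-1/a$. Duchi & Namkoong (2021) identify the rate $m^{-\min(\tau,1/2)}$ up to logarithms, and make it uniform using supremum-norm covers. Zhou & Liu (2026), as reported by Aigner-Horev et al. (2026), obtain the $\tau$-th power of a Rademacher complexity plus $m^{-\tau/2}$. We replace the latter term by the optimal $(u/m)^{\min(\tau,1/2)}$. Aigner-Horev et al. find the PAC sample complexity for the 0–1 loss, up to logarithms in the agnostic case. They combine a scale-sensitive deviation bound with a modulus of continuity for the robust probability of an event. Our Lemma 3 plays the role of that modulus.

Li (2026) proves upper and lower bounds for one random variable under general $\phi$-divergences. Bartl & Tangpi (2020) and Kania (2026) study estimation of general law-invariant risks. To our knowledge, no earlier work gives matching bounds in terms of Rademacher complexity for every weight set.

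On the probabilistic side, Bartl & Mendelson (2026) bound the unweighted Wasserstein distance between empirical and true marginals, uniformly over a class. They allow unbounded functions, assume that empirical and true $L_2$ distances are compatible, and incur an additive $\log^2m/\sqrt m$. We need a variance-weighted distance and no logarithm. Chain rules for composite classes are due to Maurer (2014) for Gaussian averages and to Chu & Raginsky (2023) for Rademacher averages. Like the latter, our Lemma 5 rests on the decomposition theorem of Bednorz & Latała (2014). It also exploits approximate sparsity.

## 3 NOTATION AND PRELIMINARIES

Throughout, $m\ge2$. The letters $C,c$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Losses are measurable and take values in $[0,1]$. We take $\Theta$ countable. The generalization bounds extend by density when $\Theta$ is a separable metric space and the loss is continuous in $\theta$.

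**Definition 1.** *A weight set is a nonempty compact set $\mathcal P\subset\{\boldsymbol p\in\mathbb R^m:\sum_ip_i=1\}$ that is invariant under permutations of the coordinates.*

This is the setting of [DRO], and entries may be negative. We write $\boldsymbol p_0$ for the uniform vector, $\|\mathcal P\|_\infty=\max_{\mathcal P}\|\boldsymbol p\|_\infty$, and $\mathrm{RAD}_a(\mathcal P)=\max_{\mathcal P}\|\boldsymbol p-\boldsymbol p_0\|_a$. We often drop the subscript from $G$ and $\Gamma$. The arguments of $\Gamma$ always satisfy $r\ge0$ and $u\ge1$.

**Definition 2.** *For independent uniform signs $\sigma_i$, let*

$$\widehat r_\Theta=m\widehat{\mathscr R}_S(\Theta)=\mathbb E_{\boldsymbol\sigma}\sup_{\theta\in\Theta}\sum_i\sigma_i\ell(z_i,\theta),\qquad r_\Theta=\mathbb E_S\,\widehat r_\Theta .$$

There is no absolute value in this definition, so a single loss has complexity zero. Appendix A collects elementary facts about the robust loss, and Appendix B proves the theorems.

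## 4 CONNECTION BETWEEN TAIL COUNTS AND DRO

By symmetry, the robust loss depends on the sample only through the tail counts

$$N_\theta(t)=\#\{i:\ell(z_i,\theta)>t\},\qquad\text{whose means are}\qquad n_\theta(t)=mP(\ell(z,\theta)>t).$$

An adversary that concentrates on few examples magnifies errors at the levels where $n_\theta(t)$ is small. These are also the levels where $N_\theta(t)$ has small variance. We therefore measure the error by

$$W_\theta(r,u)=\int_0^1\frac{|N_\theta(t)-n_\theta(t)|}{r+u+\sqrt{u\,n_\theta(t)}}\,dt .$$

**Theorem 1.** *For every loss class, every distribution and every $u\ge1$, with probability at least $1-e^{-u}$,*

$$\sup_{\theta\in\Theta}W_\theta(r_\Theta,u)\le C.$$

The terms $u+\sqrt{un_\theta(t)}$ are those of Bernstein's inequality for one parameter and one level. After integration over the levels, uniformity costs only the additive term $r_\Theta$. No assumption on the level sets is needed.

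The proof splits $[0,1]$ into layers on which $n_\theta$ is nearly constant. A direct sum over the layers would lose a factor $\log m$. We avoid this loss by placing the layers of all parameters inside one family of intervals whose total length is at most $12$.

## 5 THEORETICAL ANALYSIS

### 5.1 THE SHARP GENERALIZATION GUARANTEE

In this section $u=\log(e/\delta)$.

**Theorem 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for all $\theta\in\Theta$ and all weight sets $\mathcal P$:*

$$\big|R_{\mathcal P}(\theta)-\widehat R_{S,\mathcal P}(\theta)\big|\le C\,\Gamma_{\mathcal P}\big(\min\{\widehat r_\Theta,r_\Theta\},u\big).$$

The event does not depend on $\mathcal P$, so the weight set may be tuned on the training data.

For comparison with [DRO], Hölder's inequality gives $G(k)\le k/m+k^{1-1/a}\mathrm{RAD}_a(\mathcal P)$ for $a>1$. Also $G(k)\le k\|\mathcal P\|_\infty$. Hence

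$$\Gamma(\widehat r_\Theta,u)\le\widehat{\mathscr R}_S(\Theta)+\widehat{\mathscr R}_S(\Theta)^{1-1/a}\,m^{1-1/a}\mathrm{RAD}_a(\mathcal P)+\|\mathcal P\|_\infty\sqrt{mu}.$$

Section 5.1 of [DRO] estimates (1) by three terms: a covering bound on $\widehat{\mathscr R}_S(\Theta)$, the quantity $m^{1-1/a}\mathrm{RAD}_a(\mathcal P)$, and the last term above. Theorem 2 implies that estimate up to a constant. It also multiplies the middle term, which is constant for a fixed divergence radius, by a positive power of the Rademacher complexity.

The next theorem shows that (2) cannot be improved for any weight set.

**Theorem 3.** *Fix $m$, a weight set $\mathcal P$, and $r\ge0$.*

*(a) For each $\delta\le1/10$, there are a finite loss class and a finite family of distributions, each satisfying $r_\Theta\le r$, with the following property. For every estimator $(T_\theta(S))_{\theta\in\Theta}$, some distribution in the family satisfies*

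$$\mathbb P\Big(\max_\theta|R_{\mathcal P}(\theta)-T_\theta(S)|\ge c\,\Gamma_{\mathcal P}(r,u)\Big)>\delta .$$

*(b) There is a universal $\delta_0>0$ such that, for each $\delta\le\delta_0$, some finite class and distribution with $r_\Theta\le r$ satisfy*

$$\mathbb P\Big(\max_\theta\big[R_{\mathcal P}(\theta)-\widehat R_{S,\mathcal P}(\theta)\big]\ge c\,\Gamma_{\mathcal P}(r,u)\Big)>\delta .$$

Part (b) concerns the one-sided gap that appears in (1).

In [DRO], smallness of $\mathcal P$ is a sufficient condition for the robust loss to generalize about as well as the average loss. We can now give the exact condition.

**Corollary 1.** *Let $\Lambda(\mathcal P)$ be the infimum of the numbers $\Lambda$ such that, for every class, distribution and $\delta$, with probability at least $1-\delta$,*

$$\sup_\theta|R_{\mathcal P}(\theta)-\widehat R_{S,\mathcal P}(\theta)|\le\Lambda\big(r_\Theta/m+\sqrt{u/m}\big).$$

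*Then $\Lambda(\mathcal P)\asymp\sqrt m\,G_{\mathcal P}(\lceil\sqrt m\rceil)$.*

The upper bound also applies to robust risks defined on the population. Let $\mathcal G$ be a nonempty family of concave nondecreasing functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Put

$$\varrho_Q(\theta)=\sup_{g\in\mathcal G}\int_0^1g\big(Q(\ell(z,\theta)>t)\big)\,dt .$$

This is the representation of law-invariant coherent risk measures due to Kusuoka (2001). Let $\widehat P_m$ be the empirical distribution.

**Corollary 2.** *Theorem 2 holds for $|\varrho_P(\theta)-\varrho_{\widehat P_m}(\theta)|$, simultaneously for all $\mathcal G$, with $G(k)=\sup_{g\in\mathcal G}g(k/m)$ in (2).*

### 5.2 LOCALIZED COMPLEXITY

The confidence term of Theorem 2 is sharp even for classes of very small complexity. It can therefore be useful to split $\Theta$ into small pieces.

**Theorem 4.** *Let $\Theta=\Theta_1\cup\dots\cup\Theta_K$ be a cover by nonempty sets, chosen independently of $S$. With probability at least $1-\delta$, for all $j$, all $\theta\in\Theta_j$ and all $\mathcal P$,*

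$$|R_{\mathcal P}(\theta)-\widehat R_{S,\mathcal P}(\theta)|\le C\,\Gamma_{\mathcal P}\big(\min\{\widehat r_{\Theta_j},r_{\Theta_j}\},\,u+\log K\big).$$

*Conversely, fix $\mathcal P,r,K$ and $\delta\le\delta_0/2$. There are a class, a distribution and such a cover, with all $r_{\Theta_j}\le r$, for which $\max_\theta[R_{\mathcal P}(\theta)-\widehat R_{S,\mathcal P}(\theta)]\ge c\,\Gamma_{\mathcal P}(r,u+\log K)$ with probability greater than $\delta$.*

**Corollary 3.** *Let $d\ge1$. Suppose that the loss class has $L_2(Q)$ covering numbers at most $(3/\epsilon)^d$, for every distribution $Q$ and every $\epsilon\in(0,1]$. With probability at least $1-\delta$, for all $\theta$ and $\mathcal P$,*

$$|R_{\mathcal P}(\theta)-\widehat R_{S,\mathcal P}(\theta)|\le C\,\Gamma_{\mathcal P}\big(0,\,u+d\log(3m)\big).$$

This covers real-valued classes of finite pseudo-dimension, whose supremum-norm covering numbers may be infinite. For a $\chi^2$ ball of fixed radius, the bound is of order $\sqrt{(d\log m+u)/m}$.

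## 6 WEIGHTED SGD AND OTHER EXAMPLES

The Weighted SGD algorithm of [DRO] gives weight $w$ to the fraction $q$ of each mini-batch with the smallest losses, and weight one to the rest. Its objective is the robust loss of the weight set generated by the permutations of one vector $\boldsymbol v$. Suppose that $|w|\le1$ and $1-q+qw>0$. Theorem 2 bounds the generalization gap by

$$\frac{C}{1-q+qw}\Big(\widehat{\mathscr R}_S(\Theta)+\sqrt{u/m}\Big).\tag{3}$$

This is the ERM rate for every batch size, including when $w$ is negative. For all settings used in the experiments of [DRO], $1/(1-q+qw)<2.3$.

Table 1 evaluates (2) for common sets of nonnegative weights. The calculations are in Appendix C.

**Table 1:** The optimal order of the gap, with $\mathscr R=r/m\le1$, $u\le m$, $a>1$ and $\tau=1-1/a$. Constants are universal in the first two rows. In the last two they depend on the divergence and its fixed positive radius.

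| Weight set | Order of $\Gamma_{\mathcal P}(r,u)$ |
|---|---|
| Average of the worst $\alpha m$ losses | $\min\{1,\ \mathscr R/\alpha+\sqrt{u/(\alpha m)}\}$ |
| $\frac1m\sum_i\lvert mp_i-1\rvert^a\le\rho^a$, with $\rho\le1$ | $\mathscr R+\sqrt{u/m}+\rho\mathscr R^\tau+\rho(u/m)^{\min(\tau,1/2)}$ |
| Cressie–Read ball of order $a$ | $\mathscr R^\tau+(u/m)^{\min(\tau,1/2)}$ |
| Kullback–Leibler ball | $1/\log\big(e/\max\{\mathscr R,u/m\}\big)$ |

## 7 DISCUSSION AND CONCLUSION

Among bounded loss classes of a given Rademacher complexity, the worst generalization gap of the robust loss has order $\Gamma_{\mathcal P}$. The geometry of the weight set enters only through the $m$ numbers $G_{\mathcal P}(k)$.

The result has two limits. Optimality holds for each weight set but in the worst case over classes, so a particular class may do better. We have also not evaluated the constant in Theorem 2, which comes from chaining theorems. A proof with a small explicit constant would make the bound usable as a numerical certificate.

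## A ELEMENTARY PROPERTIES OF THE ROBUST LOSS

**Lemma 1.** *$G(k)$ is nondecreasing and $G(k)/k$ is nonincreasing. The function $\Gamma$ is nondecreasing in each argument, and for $\lambda\ge1$,*

$$\Gamma(\lambda r,\lambda u)\le\lambda\Gamma(r,u),\qquad\Gamma(r+u,u)\le2\Gamma(r,u).$$

*Proof.* The sum of the $k$ largest numbers $|p_i|$ is nondecreasing in $k$, and their average is nonincreasing. Monotonicity and scaling of $\Gamma$ follow from (2). For the last inequality, both minima in (2) equal one when $k\le u$, and $u\le\sqrt{ku}$ when $k>u$. $\square$

For $\boldsymbol p\in\mathbb R^m$, let $g_{\boldsymbol p}(k)$ be the sum of its $k$ largest entries. Linear interpolation extends this to a concave function on $[0,m]$ with $g_{\boldsymbol p}(0)=0$.

**Lemma 2.** $\widehat R_{S,\mathcal P}(\theta)=\max_{\boldsymbol p\in\mathcal P}\int_0^1g_{\boldsymbol p}(N_\theta(t))\,dt$.

*Proof.* By the rearrangement inequality, the best permutation of $\boldsymbol p$ yields $\sum_ip_i^\downarrow\ell_i^\downarrow$, where the arrows denote decreasing order. Substitute $\ell_i^\downarrow=\int_0^1\mathbb I[\ell_i^\downarrow>t]\,dt$. $\square$

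**Lemma 3.** *Let $g$ be concave and nondecreasing on $[0,m]$, with $g(0)=0$ and $g(k)\le G(k)$ for $k=1,\dots,m$. For all $x,y\in[0,m]$,*

$$|g(x)-g(y)|\le4\Gamma(r,u)\Big(1+\frac{|x-y|}{r+u+\sqrt{uy}}\Big).$$

*Proof.* Put $D(s)=r+u+\sqrt{us}$. For $1\le s\le m$ and $k=\lfloor s\rfloor$, concavity gives $g(s)\le2G(k)$. Since $D(s)/s$ is decreasing,

$$g(s)\min\{1,D(s)/s\}\le2\Gamma(r+u,u)\le4\Gamma(r,u).$$

For $s<1$ we have $g(s)\le G(1)\le\Gamma(r,u)$. Thus $g(s)\le4\Gamma(r,u)\max\{1,s/D(s)\}$ on $[0,m]$.

Suppose $x\ne y$ and let $s=\max\{x,y\}$. Concavity gives $|g(x)-g(y)|\le g(s)|x-y|/s$. The claim follows because $|x-y|\le s$ and $D(s)\ge D(y)$. $\square$

We record the consequence used below. Set $\bar R_{\mathcal P}(\theta)=\max_{\boldsymbol p}\int_0^1g_{\boldsymbol p}(n_\theta(t))\,dt$, and let $W'_\theta$ be the statistic $W_\theta$ for the loss $1-\ell$. If $\boldsymbol p^\pm$ are the positive and negative parts of $\boldsymbol p$, then

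$$g_{\boldsymbol p}(s)=g_{\boldsymbol p^+}(s)+g_{\boldsymbol p^-}(m-s)-g_{\boldsymbol p^-}(m).$$

Both $g_{\boldsymbol p^\pm}$ satisfy the hypotheses of Lemma 3. Outside a countable set of $t$, the quantities $m-N_\theta(t)$ and $m-n_\theta(t)$ are the tail count of $1-\ell$ at level $1-t$ and its mean. Integrating Lemma 3 therefore gives, for all $r\ge0$ and $u\ge1$,

$$|\widehat R_{S,\mathcal P}(\theta)-\bar R_{\mathcal P}(\theta)|\le4\Gamma(r,u)\big(2+W_\theta(r,u)+W'_\theta(r,u)\big).\tag{4}$$

Since $\operatorname{Var}N_\theta(t)\le n_\theta(t)$, Minkowski's inequality bounds the $L_2$ norm of $W_\theta(0,1)$ by one. The same holds for $W'_\theta(0,1)$. Hence the left side of (4) has $L_2$ norm at most $16\Gamma(0,1)$, and

$$|R_{\mathcal P}(\theta)-\bar R_{\mathcal P}(\theta)|\le16\Gamma(0,1),\qquad\operatorname{Var}\widehat R_{S,\mathcal P}(\theta)\le\big(16\Gamma(0,1)\big)^2.\tag{5}$$

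For the lower bounds, let $B(x)$ be the expected robust loss of $m$ independent Bernoulli$(x)$ losses. It is a polynomial with $B(0)=0$ and $B(1)=1$.

**Lemma 4.** *Let $k\in\{1,\dots,m\}$ and $q=k/(2m)$. For at least one of the choices $\beta(x)=B(x)$ and $\beta(x)=B(1-x)$, we have $\beta(q)-\beta(0)\ge G(k)/48$.*

*Proof.* Let $\boldsymbol p$ attain $G(k)$, and put $h(s)=g_{\boldsymbol p}(s)-s/m$. This function is concave and vanishes at $0$ and $m$, so it is nonnegative. For an integer $j$, the value $h(j)$ is the sum of the $j$ largest entries of $\boldsymbol p-\boldsymbol p_0$, and $h(m-j)$ is minus the sum of the $j$ smallest. With $H=\max_{0\le j\le k}h(j)$ and $H'=\max_{0\le j\le k}h(m-j)$, it follows that

$$G(k)\le2q+H+H'.$$

Let $\omega(s)=\min\{1,s/k\}(1-s/m)$. Concavity on either side of the index attaining $H$ gives $h(s)\ge H\omega(s)$. In the same way, $h(m-s)\ge H'\omega(s)$.

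Let $N\sim\mathrm{Bin}(m,q)$, and let $X$ be a $\mathrm{Bin}(m-1,q)$ variable divided by $k$. Then $\mu=\mathbb EX\in[1/4,1/2]$ and $\mathbb EX^2\le\mu^2+\mu\le3\mu/2$. Using $\min\{1,x\}\ge x-x^2/4$, we get

$$\mathbb E\omega(N)=(1-q)\,\mathbb E\min\{1,X\}\ge\tfrac12\cdot\tfrac58\mu\ge\tfrac1{16}.$$

Lemma 2 now gives $B(q)\ge q+H/16$ and $B(1-q)-1\ge-q+H'/16$. Let $\Delta$ be the larger of the two left sides. Then $2q+H\le16\Delta$ and $H'\le16(\Delta+q)\le32\Delta$. Thus $G(k)\le48\Delta$. $\square$

## B PROOFS OF THE THEOREMS

### B.1 Published tools

For $T\subset\mathbb R^m$, put $b(T)=\mathbb E_{\boldsymbol\sigma}\sup_{x\in T}\langle\boldsymbol\sigma,x\rangle$. For a pseudometric space, put

$$\gamma_2(T,d)=\inf\sup_{x\in T}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(x).$$

The infimum is over refining sequences of partitions with one cell at level $0$ and at most $2^{2^j}$ cells at level $j$. Here $A_j(x)$ is the cell containing $x$. We use the following results.

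**(F1) Chaining** (Talagrand, 2014, Chapter 2). We have $b(T)\le C\gamma_2(T,\|\cdot\|_2)$ and $\gamma_2(T,d)\le C\int_0^\infty\sqrt{\log\mathcal N(T,d,\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number. If maps $\pi_i:T\to T_i$ satisfy $d(x,y)\le\sum_{i=1}^2d_i(\pi_ix,\pi_iy)$, then $\gamma_2(T,d)\le C\sum_{i=1}^2\gamma_2(T_i,d_i)$. The last fact follows by intersecting the pulled-back partitions and shifting the level by one.

**(F2) Bernoulli decomposition** (Bednorz & Latała, 2014, combined with the majorizing measure theorem). There is a universal $L$ such that every bounded nonempty $T\subset\mathbb R^m$ lies in a sum $T_1+T_2$ with $\sup_{x\in T_1}\|x\|_1\le Lb(T)$ and $\gamma_2(T_2,\|\cdot\|_2)\le Lb(T)$.

**(F3) Symmetrization** (Boucheron et al., 2013). For a countable uniformly bounded class $\mathcal H$,

$$\mathbb E\sup_h\sum_i(h(z_i)-\mathbb Eh)\le2\,\mathbb E\sup_h\sum_i\sigma_ih(z_i).$$

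**(F4) Bousquet's inequality** (2002). Let $Z=\sup_h\sum_ih(z_i)$ over a countable class with $\mathbb Eh=0$, $|h|\le M$ and $m\mathbb Eh^2\le V$. With probability at least $1-e^{-u}$,

$$Z\le\mathbb EZ+\sqrt{2u(V+2M\mathbb EZ)}+Mu/3.$$

**(F5) Self-bounding** (Boucheron et al., 2013, Section 3.3 and Theorem 6.12). With probability at least $1-e^{-u}$, we have $r_\Theta\le\widehat r_\Theta+\sqrt{2ur_\Theta}$, and hence $r_\Theta\le2\widehat r_\Theta+2u$.

### B.2 Proof of Theorem 1

We begin with a chain rule for nearly sparse vectors. Functions act on vectors coordinatewise.

**Lemma 5.** *Let $T\subset[0,1]^m$ and $b=b(T)$. Let $\mathcal L$ be a family of bounded 1-Lipschitz functions on $\mathbb R$, and let $U$ be a nonempty subset of $\{\phi(x):\phi\in\mathcal L,\ x\in T\}$.*

*(a) If $\|v\|_1\le Y$ for all $v\in U$, then*
$$b(U)\le Cb+C\sqrt{Y+b}\;\gamma_2(\mathcal L,\|\cdot\|_\infty^{1/2}).$$

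*(b) If $\eta>0$ and $\sum_i\min\{|v_i|,\eta\}\le Y$ for all $v\in U$, then*
$$b(U)\le Y+Cb+C\sqrt{(Y+b)/\eta}\;\gamma_2(\mathcal L,\|\cdot\|_\infty).$$

*Proof.* For each $v\in U$, fix a representation $v=\phi_v(x_v)$. By (F2), choose $y_v\in T_2$ with $\|x_v-y_v\|_1\le Lb$. Put $v'=\phi_v(y_v)$ and $Y'=Y+Lb$. Then $\|v-v'\|_1\le Lb$.

In case (a), let $\tilde v=v'$, so that $\|\tilde v\|_1\le Y'$. In case (b), let $\tilde v_i=\operatorname{sign}(v'_i)(|v'_i|-\eta)_+$. Then

$$\|v'-\tilde v\|_1=\sum_i\min\{|v_i'|,\eta\}\le Y',$$

and $\tilde v$ has at most $Y'/\eta$ nonzero entries.

Take $v,w\in U$ and put $\epsilon=\|\phi_v-\phi_w\|_\infty$. Soft thresholding is 1-Lipschitz, so in both cases

$$|\tilde v_i-\tilde w_i|\le|y_{v,i}-y_{w,i}|+\min\{\epsilon,|\tilde v_i|+|\tilde w_i|\}.$$

The squares of the last terms sum to at most $2Y'\epsilon$ in case (a), and to at most $2Y'\epsilon^2/\eta$ in case (b). Thus $\|\tilde v-\tilde w\|_2$ is at most $\|y_v-y_w\|_2$ plus, respectively, $\sqrt{2Y'}\,\epsilon^{1/2}$ or $\sqrt{2Y'/\eta}\,\epsilon$.

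Now (F1) and (F2) bound $b(\{\tilde v:v\in U\})$ by $Cb$ plus the stated $\gamma_2$ term. Finally, $b(U)\le b(\{\tilde v:v\in U\})+\sup_v\|v-\tilde v\|_1$. $\square$

Write $f_\theta=\ell(\cdot,\theta)$, $r=r_\Theta$ and $A=4r+1$. For real $k>0$, define

$$a_\theta(k)=\inf\{t\ge0:n_\theta(t)\le k\}\in[0,1].$$

By right continuity, $\{t\ge0:n_\theta(t)\le k\}=[a_\theta(k),\infty)$. Let $\Xi$ be the countable set of step functions $[0,1]\to[-1,1]$ with rational values and breakpoints. Then $\int|F|=\sup_{\xi\in\Xi}\int\xi F$ for every bounded measurable $F$ on $[0,1]$.

**Lemma 6.** *For every interval $J\subset[0,1]$ and every $k>0$,*

$$\mathbb E\sup_\theta\int_J|N_\theta-n_\theta|\,\mathbb I[n_\theta\le k]\,dt\le C\big(A+|J|\sqrt k\big).$$

*Proof.* Write $a_\theta=a_\theta(k)$ and $\eta=A/k$. We apply Lemma 5 conditionally on $S$, with $T=\{(f_\theta(z_i))_i:\theta\in\Theta\}$, so that $b=\widehat r_\Theta$.

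First consider the ramps $\phi_a(x)=\min\{(x-a)_+,\eta\}$ for $a\in[0,1]$, and put

$$Y=\sup_\theta\sum_i\phi_{a_\theta}(f_\theta(z_i))\le m .$$

For each $\theta$, the sum has mean $\int_{a_\theta}^{a_\theta+\eta}n_\theta\,dt\le k\eta=A$. Since $\|\phi_a-\phi_{a'}\|_\infty\le|a-a'|$, the ramps have diameter at most one and covering numbers at most $1+\epsilon^{-2}$ in the metric $\|\cdot\|_\infty^{1/2}$. Their $\gamma_2$ in this metric is therefore at most $C$. By (F3), Lemma 5(a) and Jensen's inequality,

$$\mathbb EY\le A+Cr+C\sqrt{\mathbb EY+r}.$$

Since $A\ge\max\{1,r\}$, this implies $\mathbb EY\le CA$.

Next, for $\xi\in\Xi$, put

$$\psi_{\theta,\xi}(x)=\int_{J\cap[a_\theta,\infty)}\xi(t)\,\mathbb I[x>t]\,dt .$$

The supremum in the lemma equals

$$\sup_{\theta,\xi}\sum_i\big[\psi_{\theta,\xi}(f_\theta(z_i))-\mathbb E\psi_{\theta,\xi}(f_\theta(z))\big].$$

Each $\psi_{\theta,\xi}$ is 1-Lipschitz, zero to the left of $J$, and constant to the right of $J$. The usual grid approximation covers all such functions in the supremum norm with $\log\mathcal N\le C|J|/\epsilon$, and one ball suffices when $\epsilon\ge|J|$. By (F1), their $\gamma_2$ is at most $C|J|$.

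Moreover $|\psi_{\theta,\xi}(x)|\le(x-a_\theta)_+$, so

$$\sum_i\min\{|\psi_{\theta,\xi}(f_\theta(z_i))|,\eta\}\le Y.$$

By (F3), Lemma 5(b) and Jensen's inequality, the expectation in the lemma is at most

$$C(\mathbb EY+r)+C|J|\sqrt{(\mathbb EY+r)/\eta}\le C\big(A+|J|\sqrt k\big).\qquad\square$$

*Proof of Theorem 1.* **Step 1: the class has small diameter.** Fix $\theta_0\in\Theta$. For any $\theta$, let

$$X=\sum_i\sigma_i(f_\theta-f_{\theta_0})(z_i),\qquad V=\mathbb EX^2=m\,\mathbb E(f_\theta-f_{\theta_0})^2 .$$

Restricting the supremum in $r$ to $\{\theta,\theta_0\}$ gives $r\ge\frac12\mathbb E|X|$. If $V\ge1$, then $\mathbb EX^4\le3V^2+V\le4V^2$. Hölder's inequality then gives $\mathbb E|X|\ge V^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt V/2$. In all cases $V\le A^2$.

**Step 2: the layers lie in common intervals.** Put $k_j=4^jA^2$ and $\alpha_j=a_{\theta_0}(k_j)$ for $j\ge-1$. The sequence $\alpha_j$ is nonincreasing and lies in $[0,1]$. Partition $[0,1]$ into the layers

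$$I_0(\theta)=\{t:n_\theta(t)\le k_0\},\qquad I_j(\theta)=\{t:k_{j-1}<n_\theta(t)\le k_j\}\quad(j\ge1).$$

Let $j\ge1$ and $\epsilon_j=2^{2-j}$. Step 1 and Chebyshev's inequality give $mP(|f_\theta-f_{\theta_0}|>\epsilon_j)\le k_j/16$. Hence, for $t\in I_j(\theta)$,

$$n_{\theta_0}(t+\epsilon_j)\le k_j+\frac{k_j}{16}\le k_{j+1},\qquad n_{\theta_0}(t-\epsilon_j)>k_{j-1}-\frac{k_j}{16}>k_{j-2}.$$

Thus, for every $\theta$,

$$I_j(\theta)\subset J_j:=[\alpha_{j+1}-\epsilon_j,\ \alpha_{j-2}+\epsilon_j]\cap[0,1].$$

Set $J_0=[0,1]$. Telescoping gives $\sum_{j\ge0}|J_j|\le1+3+2\sum_{j\ge1}\epsilon_j=12$.

**Step 3: the expectation.** On $I_j(\theta)$ we have

$$4\big(r+u+\sqrt{un_\theta}\big)\ge A+\sqrt{n_\theta}\ge2^{j-1}A.$$

Let $Z=\sup_\theta W_\theta(r,u)$. Applying Lemma 6 to each pair $(J_j,k_j)$ gives

$$\mathbb EZ\le C\sum_{j\ge0}\frac{A+|J_j|2^jA}{2^jA}\le C(2+12).$$

**Step 4: concentration.** The variable $Z$ is the supremum of $\sum_ih(z_i)$ over the centered functions

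$$h(z)=\int_0^1\xi(t)\,\frac{\mathbb I[f_\theta(z)>t]-n_\theta(t)/m}{r+u+\sqrt{un_\theta(t)}}\,dt,\qquad\theta\in\Theta,\ \xi\in\Xi .$$

They satisfy $|h|\le1/u$. The numerator has $L_2$ norm at most $\sqrt{n_\theta(t)/m}$, so Minkowski's inequality gives $m\mathbb Eh^2\le1/u$. By (F4), with probability at least $1-e^{-u}$,

$$Z\le\mathbb EZ+\sqrt{2+4\mathbb EZ}+1/3\le C.\qquad\square$$

### B.3 Proof of Theorem 2 and Corollary 2

Let $u'=\log(3/\delta)\in[1,2u]$. The classes with losses $\ell$ and $1-\ell$ have the same Rademacher complexity. Apply Theorem 1 to both classes, and apply (F5), all with $u'$. The three events hold together with probability at least $1-\delta$, and none depends on $\mathcal P$.

On their intersection, (4) and (5) give

$$|R_{\mathcal P}(\theta)-\widehat R_{S,\mathcal P}(\theta)|\le C\,\Gamma(r_\Theta,u')$$

for all $\theta$ and $\mathcal P$. By Lemma 1, $\Gamma(r_\Theta,u')\le2\Gamma(r_\Theta,u)$, and also

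$$\Gamma(r_\Theta,u')\le\Gamma(2\widehat r_\Theta+2u',u')\le4\Gamma(\widehat r_\Theta,u')\le8\Gamma(\widehat r_\Theta,u).$$

This proves Theorem 2.

For Corollary 2, note that Lemma 3 and the inequalities for $\Gamma$ in Lemma 1 use only the formula for $\Gamma$ in terms of $G$. Apply Lemma 3 to $s\mapsto g(s/m)$ for each $g\in\mathcal G$ and integrate. This gives

$$|\varrho_P(\theta)-\varrho_{\widehat P_m}(\theta)|\le4\Gamma(r_\Theta,u')\big(1+W_\theta(r_\Theta,u')\big),$$

and the same event finishes the proof. $\square$

### B.4 Proof of Theorem 3

We have $\Gamma(r,u)\le\max_kG(k)\min\{1,r/k\}+\Gamma(0,u)$. If $r<1$, Lemma 1 bounds the first term by $G(1)\le\Gamma(0,u)$. If $r\ge1$, it bounds the first term by $2G(\min\{m,\lfloor r\rfloor\})$. It therefore suffices to give two constructions:

- one with error $cG(k)$ and $r_\Theta\le k$, for any prescribed $k\in\{1,\dots,m\}$;
- one with error $c\,\Gamma(0,u)$ and $r_\Theta=0$.

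In each construction, once $k$ is fixed, take $q$ and $\beta$ from Lemma 4. For a $\{0,1\}$-valued function $\chi$, we use the loss $\chi$ if $\beta(x)=B(x)$, and the loss $1-\chi$ otherwise. The expected robust loss is then $\beta(\mathbb E\chi)$. If $\chi$ vanishes on the sample, the empirical robust loss is $\beta(0)$.

**First construction.** Choose an integer $M$ so large that $|\beta(x)-\beta(y)|\le G(k)/96$ whenever $x,y\in[0,1]$ and $|x-y|\le m/M$. Let

$$\mathcal Z=\{o\}\cup\big(\{1,\dots,M\}\times\{0,1\}\big),\qquad\Theta=\{0,1\}^M .$$

Put $\chi_\theta(o)=0$ and $\chi_\theta(j,y)=\mathbb I[y=\theta_j]$. For $v\in\{0,1\}^M$, let $P_v$ give mass $1-q$ to $o$ and mass $q/M$ to each point $(j,v_j)$.

Since $\widehat r_\Theta\le\#\{i:z_i\ne o\}$, we have $r_\Theta\le mq\le k$. Under $P_v$,

$$R_{\mathcal P}(\theta)=\beta\big(q\,\#\{j:\theta_j=v_j\}/M\big).$$

At most $m$ indices $j$ are observed in the sample.

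For (b), let $\theta$ be $v$ with the observed coordinates flipped. Its empirical robust loss is $\beta(0)$, and its expected robust loss is at least $\beta(q)-G(k)/96$. The gap is therefore at least $G(k)/96$ with probability one.

For (a), draw $v$ uniformly, and let $v'$ be $v$ with the unobserved coordinates flipped. Given $S$, these coordinates are uniform, so $(S,v')$ has the same law as $(S,v)$. At the parameter $\theta=v$, the expected robust losses under $P_v$ and $P_{v'}$ differ by at least $G(k)/96$. Any estimator thus has maximal error at least $G(k)/192$ against one of them. By the equality in law, it has this error against $P_v$ with probability at least $1/2$, averaged over $v$. The same then holds for some fixed $v$.

**Second construction.** Let $k$ attain $\gamma:=\Gamma(0,u)=G(k)\min\{1,\sqrt{u/k}\}$. Take $\mathcal Z=\{0,1\}$ and the single function $\chi(z)=z$, so that $r_\Theta=0$. Put

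$$\nu=\lceil4\sqrt{k/u}\rceil\le5\max\{1,\sqrt{k/u}\},\qquad q_j=q(j/\nu)^2\quad(0\le j\le\nu).$$

By Lemma 4 and telescoping, some $j<\nu$ satisfies

$$\beta(q_{j+1})-\beta(q_j)\ge\frac{G(k)}{48\nu}\ge2\epsilon,\qquad\text{where }\epsilon=\frac{\gamma}{480}.$$

Let $Q$ and $Q'$ be the laws of the sample for the Bernoulli parameters $q_j$ and $q_{j+1}$. Since $q_{j+1}\le1/2$,

$$1+\chi^2(Q\|Q')=\Big(1+\frac{(q_{j+1}-q_j)^2}{q_{j+1}(1-q_{j+1})}\Big)^m\le e^{8mq/\nu^2}\le e^{u/4}.$$

For an estimator $T$, let $E=\{T\le\beta(q_j)+\epsilon\}$.

Suppose first that $Q(E)\ge1/2$. The Cauchy–Schwarz inequality gives $Q'(E)\ge e^{-u/4}/4$, which exceeds $\delta$ when $\delta\le1/10$. On $E$, the estimator is below $\beta(q_{j+1})$ by at least $\epsilon$. This proves both parts in this case.

Suppose instead that $Q(E)<1/2$. Then (a) holds under $Q$. For (b), take $T=\widehat R_{S,\mathcal P}$ and $X=\beta(q_j)-T$. Under $Q$ this variable has mean zero, so $\mathbb EX_+=\mathbb EX_-\ge\epsilon/2$. By (5), $\mathbb EX^2\le(16\gamma)^2$. Hence

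$$\epsilon/2\le\mathbb EX_+\le\epsilon/4+16\gamma\sqrt{Q(X>\epsilon/4)}.$$

Thus $Q(X>\epsilon/4)\ge(64\cdot480)^{-2}$. Any smaller positive $\delta_0$ completes the proof. $\square$

### B.5 Proof of Corollary 1

Put $s=\lceil\sqrt m\rceil$ and $\kappa=\sqrt m\,G(s)$. For $k\le s$ we have $G(k)\le\kappa/\sqrt m$, and for $k\ge s$ we have $G(k)/k\le\kappa/m$. Hence $\Gamma(r,u)\le\kappa(r/m+\sqrt{u/m})$. Theorem 2 gives $\Lambda(\mathcal P)\le C\kappa$.

Conversely, apply Theorem 3(a) to the empirical robust loss, with $r=s$ and $\delta=1/10$. Since $\Gamma(s,u)\ge G(s)$, we obtain $cG(s)\le C\Lambda(\mathcal P)/\sqrt m$. $\square$

### B.6 Proof of Theorem 4 and Corollary 3

For the upper bound, apply Theorem 2 to each piece with failure probability $\delta/K$.

For the converse, split $\Gamma(r,u+\log K)$ as in B.4. The first construction handles the term involving $r$, with all pieces equal. For the other term, take the single loss and distribution that the second construction provides for part (b) at failure probability $\delta'=2\delta/K$. Let $z$ consist of $K$ independent copies of that observation, and let the $j$-th piece contain only the loss of the $j$-th copy.

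Since $\log(e/\delta')\ge(u+\log K)/2$, each loss has gap at least $c\,\Gamma(0,u+\log K)$ with probability greater than $\delta'$. These events are independent. At least one occurs with probability greater than $1-e^{-2\delta}\ge\delta$. This proves Theorem 4.

For Corollary 3, we use Proposition 2.1 of Giné & Guillou (2001), applied to the functions $(\sigma,z)\mapsto\sigma h(z)$. If a countable class has the stated covering numbers, with $|h|\le1$ and $\mathbb Eh^2\le s^2\le1$, it gives

$$\mathbb E\sup_h\Big|\sum_i\sigma_ih(z_i)\Big|\le C\Big(s\sqrt{md\log(3/s)}+d\log(3/s)\Big).$$

Cover the loss class by $L_2(P)$ balls of radius $s=m^{-1/2}$ with $[0,1]$-valued centers. Then $\log K\le d\log(3m)$. Subtracting its center from a piece does not change its Rademacher complexity, so $r_{\Theta_j}\le Cd\log(3m)$. Theorem 4 and Lemma 1 give the result. $\square$

## C THE DETAILS OF THE EXAMPLES

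**Weighted SGD.** By Appendix C of [DRO], the entry $v_i$ is the expected normalized weight received by the example of rank $i$. With batch size $n$, this example is selected with probability $n/m$. Its normalized weight then has absolute value at most $1/(n(1-q+qw))$. Therefore $G(k)\le k/(m(1-q+qw))$, which gives (3).

**A formula for the table.** Suppose that $G(k)\asymp\Psi(k/m)$, where $\Psi$ is nonnegative and nondecreasing and $\Psi(x)/x$ is nonincreasing. Allowing real $k\in[1,m]$ in (2), with $\Psi(k/m)$ in place of $G(k)$, changes the maximum only by a constant factor. Separating the terms in $r$ and $u$ then gives, for $r,u\le m$,

$$\Gamma(r,u)\asymp\Psi(r/m)+\sqrt{u/m}\sup_{u/m\le x\le1}\frac{\Psi(x)}{\sqrt x}.\tag{6}$$

When $r<1$, the contribution of $r$ on either side is dominated by that of $u$.

Write $x=k/m$. Let $\boldsymbol p_\lambda$ be the mixture that gives weight $1-\lambda$ to $\boldsymbol p_0$ and weight $\lambda$ to the uniform vector on $k$ fixed coordinates. It places mass at least $\max\{x,\lambda\}$ on those coordinates.

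**Worst $\alpha m$ losses.** Here $G(k)=\min\{1,x/\alpha\}$, and the maximum in (2) is attained at $k=\alpha m$.

**$L_a$ balls.** Hölder's inequality gives $G(k)\le x+\rho x^\tau$. The normalized $L_a$ distance of $m\boldsymbol p_\lambda$ from the all-ones vector is at most $2\lambda x^{-\tau}$, so $\lambda=\rho x^\tau/2$ is feasible. Apply (6) with $\Psi(x)=x+\rho x^\tau$.

**Cressie–Read balls.** The constraint is $\frac1m\sum_i(mp_i)^a\le\kappa^a$ for a fixed $\kappa>1$. Hölder's inequality gives $G(k)\le\kappa x^\tau$. The set contains the preceding ball with $\rho=\min\{1,\kappa-1\}$. Apply (6) with $\Psi(x)=x^\tau$.

**Kullback–Leibler balls.** Let the radius be $\rho$. If a feasible vector places mass $y$ on $k$ coordinates, data processing gives $y\log(1/x)\le\rho+\log2$. Conversely, convexity gives $\mathrm{KL}(\boldsymbol p_\lambda\|\boldsymbol p_0)\le\lambda\log(1/x)$. We may therefore take $\Psi(x)=1/\log(e/x)$. For $0<x'\le x$,

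$$\Psi(x)\le\Psi(x')\big(1+\log(x/x')\big)\le2\Psi(x')\sqrt{x/x'}.$$

The second term of (6) is thus of order $\Psi(u/m)$, which gives the last row of Table 1.
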